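\documentclass[authoryear,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\T{\mathsf T}
\newcommand{\EE}{\mathbb E}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}
\title{Invisible States Can Improve Information Diffusion:\\
Exact Limit and Sharp Dimension Bounds for Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A state that affects neither the sensors nor the other states is useless to a centralized Kalman filter. We show that it can improve the distributed filter that averages information pairs once per tick, and we determine by how much. The setting is linear and Gaussian, with fixed weights on a strongly connected graph that has self-loops, $N$ nodes and diameter $D$. Appending invisible states never increases the computed covariance of the $n_x$ original states. The least covariance obtainable at a given node and tick is that of a Kalman filter whose measurements are discounted by powers of the weight matrix. We characterize the extensions that attain it: $(N-1)n_x$ invisible states, designed offline for that node and tick, always suffice, and this number is optimal in the worst case for every invertible weight matrix. For time-invariant models with $p$ outputs and time-invariant extensions, $p(D-1)$ invisible states are necessary and sufficient to guarantee a true error within a model-independent factor of the best that the communication delays allow. Below this threshold there is a family of stable, locally observable models on which a node's error stays bounded away from zero while that of its isolated Kalman filter tends to zero.
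\end{abstract}
\begin{keyword}
Kalman filtering \sep distributed filtering \sep covariance intersection \sep unobservable subspace \sep state augmentation
\end{keyword}
\end{frontmatter}

\section{Introduction}

A sensor network without a fusion center must combine estimates whose correlations are unknown. Information diffusion, also called consensus on information, does this by covariance intersection \citep{JU97}: each node runs a Kalman filter and replaces its information matrix and vector by a weighted average over its neighbours. One exchange per sample gives bounded errors under collective observability \citep{BC14,He18}, and the covariances of a time-invariant network converge to the solution of coupled Riccati equations \citep{QianHCRE}. For the related consensus-on-measurements filter, with at least diameter-many exchanges per sample, \citet{QianStep} bound the gap to the centralized filter. The constants in these bounds depend on the model.

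\citet{AH26} recently treated multi-rate networks that have a \emph{collectively invisible subspace} $\mathcal V$, and bounded the covariance on the quotient by $\mathcal V$. They regard $\mathcal V$ as something to be factored out. Indeed, prediction and measurement update both commute with passing to the quotient. Fusion does not, because an average of Schur complements differs from the Schur complement of the average. Since a designer may append any invisible states to a model, a question arises: \emph{which invisible subspace is best, how much does it gain, and how large must it be?}

The closest work concerns one particular augmentation, by past states. \citet{Capitan11} and \citet{Govaers15} fuse state trajectories, and can recover the centralized estimate when common information is accounted for. \citet{Ajgl14} show that the best covariance-intersection bound at one step need not be best after further filtering. Auxiliary states also serve to stabilize distributed Luenberger observers \citep{PM17,WM18}; see \citet{Zhao26} for a recent comparison. The idea of carrying extra states is therefore not new. To our knowledge, however, no earlier work optimizes information diffusion over all invisible dynamics or proves that a certain number of invisible states is necessary for accuracy.

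We answer the question for linear Gaussian models and fixed weights. First, we find the exact lower limit of the quotient covariance over all invisible extensions (Theorem~\ref{thm:order}). Second, an extension attains this limit at a prescribed node and tick if and only if it contains certain variables generated by a copy of the network's own averaging dynamics. These occupy at most $(N-1)n_x$ states, however long the horizon (Theorem~\ref{thm:mirror}). Third, a delay line of outputs approaches the limit at all nodes and ticks, at a model-independent rate that is sharp for symmetric weights (Theorem~\ref{thm:delay}). Fourth, with $p$ outputs, no time-invariant extension of dimension below $p(D-1)$ gives a model-independent guarantee, even if it is tailored to the model (Theorem~\ref{thm:threshold}). This last failure occurs in the true error as well as in the computed covariance.

Sections~\ref{sec:problem} and~\ref{sec:filter} define the model and the filter. Section~\ref{sec:design} gives two designs, which Section~\ref{sec:analysis} analyzes and Section~\ref{sec:compare} compares. Section~\ref{sec:example} works out an example and Section~\ref{sec:conclusion} concludes. The appendices contain a variational formula and the proofs.

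\smallskip
\noindent\textit{\textbf{Mathematical Notation}}: We write $\preceq$ for the Loewner order, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|x|_J^2=x^\T Jx$. Expectation over the noises is $\mathsf E$. Expectation over an auxiliary random walk is $\EE$.

\section{Problem Formulation}\label{sec:problem}
A state $x_k\in\mathbb R^{n_x}$ is observed by $N\ge2$ nodes:
\begin{equation}\label{eq:model}
x_{k+1}=F_kx_k+w_k,\qquad y_{j,k}=H_{j,k}x_k+v_{j,k},\qquad k\ge0 .
\end{equation}
Multi-rate sampling is included by setting $H_{j,k}=0$ when node $j$ is silent. Node $l$ gives weight $c_{j,l}$ to node $j$. The following is assumed throughout.

\begin{assumption}\label{ass}
The vectors $x_0,w_k,v_{j,k}$ are independent, zero-mean and Gaussian, with known positive definite covariances $\Sigma_0,Q_k,R_{j,k}$. The matrix $C=[c_{j,l}]$ is fixed, nonnegative and irreducible, its diagonal is positive, and its columns sum to one.
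\end{assumption}

Let $\Sigma_k$ be the covariance of $x_k$, and put $J_{j,k}=H_{j,k}^\T R_{j,k}^{-1}H_{j,k}$. Let $\dist(j,l)$ be the number of hops from $j$ to $l$, so that $[C^t]_{j,l}>0$ exactly when $t\ge\dist(j,l)$. The diameter is $D=\max\dist(j,l)$. The model \emph{has $p$ outputs} if the rows of all $H_{j,k}$ lie in the row space of one matrix $H\in\mathbb R^{p\times n_x}$. Every model has $n_x$ outputs in this sense.

\section{Information Diffusion on an Extended Model}\label{sec:filter}
\subsection{Invisible extensions}
\begin{definition}\label{def:ext}
An \emph{invisible extension} of dimension $\nu$ is a process $\xi_k=(x_k,z_k)$ with $z_k\in\mathbb R^\nu$ and
\[
z_{k+1}=A_kz_k+G_kx_k+\eta_k ,
\]
where $\xi_0$, the pairs $(w_k,\eta_k)$ and the $v_{j,k}$ are independent, zero-mean and Gaussian. An extension of a time-invariant model is \emph{time-invariant} if $A_k$, $G_k$ and the covariance of $(w_k,\eta_k)$ are constant.
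\end{definition}

The $z$-coordinates span an invariant subspace on which all sensors vanish, and the quotient by it is \eqref{eq:model}. We write
\begin{equation}\label{eq:ext}
\xi_k=\Phi_{k-1}\xi_{k-1}+B_ku_k,\qquad \xi_{-1}=0,\qquad x_k=U^\T\xi_k ,
\end{equation}
with independent standard Gaussian vectors $u_k$. The covariance of $\xi_k$ may be singular. All filter covariances at tick $k$ then have the same range $\mathcal S_k$ as that covariance, and the filter equations are read in orthonormal coordinates on $\mathcal S_k$.

\subsection{The filter}
Algorithm~\ref{alg} is the linear case of Algorithm~3 of \citet{AH26}, with the information mean.

\begin{algorithm}[ht]
\caption{Information diffusion on the model \eqref{eq:ext}}\label{alg}
Start from $\hat\xi_{j,-1}=0$ and $\mathcal P_{j,-1}=0$. At each tick $k\ge0$:

Step 1: Each node $j$ predicts $\hat\xi^-_{j,k}=\Phi_{k-1}\hat\xi_{j,k-1}$ and $\mathcal P^-_{j,k}=\Phi_{k-1}\mathcal P_{j,k-1}\Phi_{k-1}^\T+B_kB_k^\T$.

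Step 2: It forms $\Omega_{j,k}=(\mathcal P^-_{j,k})^{-1}+UJ_{j,k}U^\T$ and $\iota_{j,k}=(\mathcal P^-_{j,k})^{-1}\hat\xi^-_{j,k}+UH_{j,k}^\T R_{j,k}^{-1}y_{j,k}$.

Step 3: Each node $l$ sets $\mathcal P_{l,k}^{-1}=\sum_jc_{j,l}\Omega_{j,k}$ and $\hat\xi_{l,k}=\mathcal P_{l,k}\sum_jc_{j,l}\iota_{j,k}$.
\end{algorithm}

The quotient covariance and the true quotient error covariance are
\[
P_{l,n}=U^\T\mathcal P_{l,n}U,\qquad
M_{l,n}=\mathsf E\big[(x_n-U^\T\hat\xi_{l,n})(x_n-U^\T\hat\xi_{l,n})^\T\big].
\]
We write $P^0_{l,n}$ for the covariance of the \emph{plain} filter, which has $\nu=0$.

\section{Designing the Invisible Subspace}\label{sec:design}
\subsection{Two benchmarks}
Fix a node $l$ and a tick $n$. The sample $y_{j,k}$ can reach $l$ by tick $n$ only if $\dist(j,l)\le n-k+1$. Let $P^{\opt}_{l,n}$ be the conditional covariance of $x_n$ given all such samples with $k\le n$. No estimator that uses one exchange per tick has a smaller error covariance.

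The second benchmark, the \emph{floor} $P^\star_{l,n}$, is defined by
\begin{equation}\label{eq:floor}
x^\T(P^\star_{l,n})^{-1}x=\min_{x_0,\dots,x_{n-1};\ x_n=x}\Big\{|x_0|^2_{\Sigma_0^{-1}}+\sum_{k<n}|x_{k+1}-F_kx_k|^2_{Q_k^{-1}}+\sum_{k\le n}\sum_j[C^{n-k+1}]_{j,l}\,|x_k|^2_{J_{j,k}}\Big\}.
\end{equation}
It is the final covariance of a Kalman filter that receives the information $\sum_j[C^{n-k+1}]_{j,l}J_{j,k}$ at tick $k$. Let $\Pi_k$ be that filter's posterior covariances. The minimizer in \eqref{eq:floor} is $x_k=X_kx$, where the $X_k$ are products of smoother gains \citep{RTS65}:
\begin{equation}\label{eq:X}
X_n=I,\qquad X_k=\Pi_kF_k^\T(F_k\Pi_kF_k^\T+Q_k)^{-1}X_{k+1}.
\end{equation}

\subsection{Strategy 1: a mirror of the network}
The \emph{mirror} for $(l,n)$ has one vector $\zeta_{i,k}\in\mathbb R^{n_x}$ for each node $i$:
\begin{equation}\label{eq:mirror}
\zeta_{i,0}=0,\qquad
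\zeta_{i,k+1}=\sum_j(c_{j,i}-c_{j,l})\big(\zeta_{j,k}+X_k^\T J_{j,k}x_k\big),\qquad k<n .
\end{equation}
Since $\zeta_{l,k}=0$, the vector $z_k=(\zeta_{i,k})_{i\ne l}$ is an invisible extension of dimension $(N-1)n_x$. Its design uses $C$ and the whole model up to tick $n$.

\subsection{Strategy 2: a delay line of outputs}
For a model with $p$ outputs, the \emph{delay line of depth $d$} is
\[
z_k=(Hx_{k-1},\dots,Hx_{k-d}),\qquad x_t=0\text{ for }t<0 .
\]
It has dimension $pd$, and its design uses only $H$.

\section{Performance Analysis}\label{sec:analysis}
None of the upper bounds below requires detectability or uniform bounds on the model matrices. The proofs are in \ref{app:proofs}.

\subsection{The covariance floor}
\begin{theorem}\label{thm:order}
For every invisible extension, node $l$ and tick $n$,
\begin{equation}\label{eq:order}
P^\star_{l,n}\preceq P_{l,n}\preceq P^0_{l,n},\qquad
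P_{l,n}\Sigma_n^{-1}P_{l,n}\preceq M_{l,n}\preceq P_{l,n}.
\end{equation}
Moreover, $P^{\opt}_{l,n}\preceq P^\star_{l,n}\preceq\underline c^{-1}P^{\opt}_{l,n}$, where $\underline c$ is the least positive entry of $C,C^2,\dots,C^D$.
\end{theorem}

The two upper bounds in \eqref{eq:order} express known facts: superadditivity of Schur complements \citep{AT75} and consistency of covariance intersection \citep{JU97}. The next theorem shows that the floor is exact.

\begin{theorem}\label{thm:mirror}
Fix $l$ and $n$.
\begin{enumerate}
\item[(i)] An invisible extension has $P_{l,n}=P^\star_{l,n}$ if and only if $\zeta_{i,k}$ is almost surely a linear function of $\xi_k$ whenever $k\le n$ and $\dist(i,l)\le n-k+1$. In particular, the mirror attains the floor with $(N-1)n_x$ invisible states.
\item[(ii)] If $C$ is invertible and $n\ge N+D$, then for each $n_x$ there is a model on which no extension of smaller dimension attains the floor.
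\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:strict}
Let all $F_k$ be invertible. Then $P^0_{l,n}=P^\star_{l,n}$ if and only if, for each $t<n$, the matrix $\sum_jc_{j,i}J_{j,t}$ is the same for all $i$ with $\dist(i,l)\le n-t$.
\end{corollary}

Thus, for invertible dynamics, some invisible extension helps as soon as two nodes within reach have received different one-hop information. Unequal sampling rates typically cause this.

\subsection{All nodes and ticks at once}
\begin{theorem}\label{thm:delay}
Let the model have $p$ outputs and let $d\ge D-1$. Let $\underline a_j>0$ and $\bar a_j$ be the least and greatest entries of row $j$ of $C^{d+1}$. For all $l$ and $n$, the delay line of depth $d$ satisfies
\begin{equation}\label{eq:kappa}
P_{l,n}\preceq\kappa_dP^\star_{l,n},\qquad
\kappa_d=\max_j\frac{(\bar a_j+\underline a_j)^2}{4\bar a_j\underline a_j}.
\end{equation}
Suppose also that $C$ is symmetric, with second largest eigenvalue modulus $\lambda$. Then $\kappa_d\le(1-N^2\lambda^{2d+2})^{-1}$ whenever $N\lambda^{d+1}<1$. Conversely, for each $d$ there are a scalar model, a node and a tick with
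\begin{equation}\label{eq:rate}
\frac{P_{l,n}}{P^\star_{l,n}}\ge1+\frac{(1-\lambda^2)\lambda^{2d+2}}{36N^2}.
\end{equation}
\end{theorem}

\subsection{The dimension threshold}
By Theorems~\ref{thm:order} and~\ref{thm:delay}, a delay line with $p(D-1)$ states gives
\begin{equation}\label{eq:competitive}
M_{l,n}\preceq(\kappa_{D-1}/\underline c)\,P^{\opt}_{l,n}.
\end{equation}
One might hope to save states by fitting the invisible dynamics to the plant, for instance with slow poles. No such time-invariant design can save even one.

\begin{theorem}\label{thm:threshold}
Let $D\ge2$ and $p\ge1$. There are a node $s$, constants $\delta,\gamma>0$, and time-invariant models with $p$ outputs, indexed by $r\in(0,1]$, with the following properties. They differ only in their noise covariances. The matrix $F$ is stable and invertible, and the state is observable from each node. The state dimension is $2$ if $p=1$ and $pD$ otherwise. For every $r$:
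\begin{enumerate}
\item[(i)] the isolated Kalman filter of node $s$ has limiting error covariance of norm at most $\gamma r$, and the delay line of dimension $p(D-1)$ has $\limsup_n\|M_{s,n}\|\le\gamma r$;
\item[(ii)] every time-invariant extension with $\nu<p(D-1)$, which may depend on $r$, has $\liminf_n\|M_{l,n}\|\ge\delta$ at every node $l$.
\end{enumerate}
\end{theorem}

Combining this with \eqref{eq:competitive} and letting $r\to0$ gives the threshold.

\begin{corollary}\label{cor:threshold}
Fix $C$, $p$ and $\nu$. The following statement holds if and only if $\nu\ge p(D-1)$: there is $\rho<\infty$ such that every time-invariant model with $p$ outputs has a time-invariant extension of dimension at most $\nu$ with $M_{l,n}\preceq\rho P^{\opt}_{l,n}$ for all $l,n$. In particular, the plain filter has such a guarantee exactly when the graph is complete.
\end{corollary}

\begin{remark}
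In Theorem~\ref{thm:threshold}, node $s$ can reconstruct the state only by inverting a slow zero, which takes a long unbroken record of its precise samples. Fixed weights pass its information through distant nodes, and these marginalize each state before the corresponding sample arrives. The invisible states keep the record open until it does.
\end{remark}

\section{Comparison of the Strategies}\label{sec:compare}
Table~\ref{tab} summarizes the guarantees. Each design keeps one exchange per tick and sends one information pair of dimension $n_x+\nu$. The mirror is exact, but it needs global model knowledge and serves one node and tick; several targets are served by stacking their mirrors. The delay line is the practical choice. Its factor in \eqref{eq:competitive} can be exponentially large in $D$, and greater depth removes $\kappa_d$ but not $\underline c^{-1}$. Forwarding all samples would attain $P^{\opt}$, but that is a different algorithm, and our lower bounds concern Algorithm~\ref{alg} only.

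\begin{table}[ht]
\centering\small
\caption{Invisible extensions for information diffusion.}\label{tab}
\begin{tabular}{lll}
\hline
Extension & Dimension & Guarantee\\
\hline
Any time-invariant one & below $p(D-1)$ & no model-independent factor\\
Delay line, $d\ge D-1$ & $pd$ & $P\preceq\kappa_dP^\star$ at all nodes and ticks\\
Mirror & $(N-1)n_x$ & $P=P^\star$ at the chosen node and tick\\
Any & any & $P^\star\preceq P\preceq P^0$\\
\hline
\end{tabular}
\end{table}

\section{A Worked Example}\label{sec:example}
Take two nodes with $c_{1,1}=c_{2,2}=3/4$, and a scalar model with $F=Q=\Sigma_0=1$. The only sample is taken by node~1 at tick~0, with $J_{1,0}=4$. After the first fusion the two nodes have information $4$ and $2$.

The plain filter predicts the information values $4/5$ and $2/3$. Node~1 fuses them to $23/30$, so $P^0_{1,1}=30/23$. Now append $z_1=x_0$. The predicted information forms are $(x-z)^2+4z^2$ and $(x-z)^2+2z^2$, and node~1 fuses them to $(x-z)^2+\tfrac72z^2$. Hence
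\[
P_{1,1}=P^\star_{1,1}=9/7<30/23 .
\]
The estimate changes from $\tfrac{16}{23}y_{1,0}$ to $\tfrac57y_{1,0}$, and the true mean-square error falls from $642/529$ to $237/196$.

\begin{remark}
Corollary~2(i) of \citet{AH26} states that the quotient blocks of the full filter coincide with the filter run on the quotient model. Its proof covers prediction and update, and the example shows that the statement fails at the fusion step. To meet the standing assumptions of that paper, take $z_0$ standard and independent, let $z_{k+1}=\epsilon z_k+x_k+\eta_k$ with independent $\eta_k$ of variance $\epsilon$, and add $\epsilon$ to every $J_{j,k}$. By continuity, the strict inequality persists for small $\epsilon>0$. The upper bound on the quotient covariance in that paper is unaffected.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For linear information diffusion with fixed weights, the invisible subspace is a design variable. Its largest possible effect on the covariance is given by \eqref{eq:floor} and is attained, at a chosen node and tick, by a mirror of the network. Among time-invariant designs, model-independent accuracy begins at exactly $p(D-1)$ invisible states. Adaptive weights, nonlinear models and the corresponding threshold for time-varying extensions are not treated here.

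\appendix
\section{A Variational Formula}\label{app:var}
Fix $l$ and $n$. Let a random walk run backward in time from $m_{n+1}=l$, with $\Pr(m_k=j\mid m_{k+1}=i)=c_{j,i}$. Then $\Pr(m_k=j\mid m_{k+t}=i)=[C^t]_{j,i}$. Let $\mathcal G_k$ be the $\sigma$-field generated by $m_k,\dots,m_{n+1}$.

For an input sequence $u=(u_0,\dots,u_n)$, let $\xi_k(u)$ and $x_k(u)$ be the responses of \eqref{eq:ext}. A \emph{plan} is an input sequence that depends on the walk in such a way that $u_k$ is $\mathcal G_k$-measurable and $\xi_k(u)$ is $\mathcal G_{k+1}$-measurable for every $k$. In particular, $\xi_n(u)$ is deterministic. Plans form a finite-dimensional linear space. The cost of a plan is
\[
\mathcal J(u)=\EE\sum_{k=0}^n\Big(|u_k|^2+|x_k(u)|^2_{J_{m_k,k}}\Big).
\]
This is a jump linear-quadratic problem \citep{CWC86} in reversed time. The invisible states enter only by restricting what a plan may depend on.

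\begin{lemma}\label{lem:var}
For every $x$, $\;x^\T P_{l,n}^{-1}x=\min\{\mathcal J(u):u\text{ is a plan},\ x_n(u)=x\}$. The minimum over deterministic $u$ is $x^\T(P^\star_{l,n})^{-1}x$, and its minimizer $u^\star$ has $x_k(u^\star)=X_kx$.
\end{lemma}
\begin{proof}
For $\xi$ in the range of a matrix $L$, we have $\xi^\T(LL^\T)^{-1}\xi=\min\{|a|^2:La=\xi\}$, with the inverse taken on that range. Apply this to $L=[\Phi_{k-1}\mathcal P_{j,k-1}^{1/2}\;\;B_k]$. For $V_k(i,\xi)=\xi^\T\mathcal P_{i,k}^{-1}\xi$ and $\xi\in\mathcal S_k$, Algorithm~\ref{alg} becomes
\[
V_k(i,\xi)=\sum_jc_{j,i}\Big(|U^\T\xi|^2_{J_{j,k}}+\min_{\substack{\xi'\in\mathcal S_{k-1},\,u_k\\ \Phi_{k-1}\xi'+B_ku_k=\xi}}\big\{V_{k-1}(j,\xi')+|u_k|^2\big\}\Big),
\]
with $\mathcal S_{-1}=\{0\}$ and $V_{-1}=0$. This is Bellman's equation for the problem in which, given $(m_{k+1},\xi_k)$, one observes $m_k$ and then chooses $(\xi_{k-1},u_k)$. The nonanticipating rules of that problem are exactly the plans. So $V_n(l,\xi)$ is the least cost of a plan ending at $\xi$. Minimizing over $\xi\in\mathcal S_n$ with $U^\T\xi=x$ gives the first claim.

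For deterministic $u$, the measurement cost is the last sum in \eqref{eq:floor}. Put $Q_{-1}=\Sigma_0$. Then $U^\T B_ku_k=x_k-F_{k-1}x_{k-1}$ and $U^\T B_kB_k^\T U=Q_{k-1}$. Minimizing $|u|^2$ for a given $x$-trajectory therefore gives the other terms of \eqref{eq:floor}.
\end{proof}

\section{Proofs of the Theorems}\label{app:proofs}
\subsection{Proof of Theorem~\ref{thm:order}}
Deterministic inputs are plans, so Lemma~\ref{lem:var} gives $P^\star\preceq P$. For any plan $u$, the inputs $u^0_k=Q_{k-1}^{-1/2}U^\T B_ku_k$ form a plan for the plain model, written with $B_k=Q_{k-1}^{1/2}$. It has the same $x$-trajectory. Also $|u_k^0|\le|u_k|$, since $Q_{k-1}^{-1/2}U^\T B_k$ has orthonormal rows. Hence $P\preceq P^0$.

Next, the errors $\tilde\xi=\xi-\hat\xi$ satisfy
\begin{equation}\label{eq:moments}
\mathsf E[\tilde\xi\tilde\xi^\T]\preceq\mathcal P,\qquad \mathsf E[\tilde\xi\xi^\T]=\mathcal P .
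\end{equation}
Both relations hold initially. Prediction preserves them, because $u_k$ is independent of the past. Given them after prediction, the vectors
$e_j=(\mathcal P^-_{j,k})^{-1}\tilde\xi^-_{j,k}-UH_{j,k}^\T R_{j,k}^{-1}v_{j,k}$
satisfy $\mathsf E[e_je_j^\T]\preceq\Omega_{j,k}$ and $\mathsf E[e_j\xi_k^\T]=I$. Since $\tilde\xi_{l,k}=\mathcal P_{l,k}\sum_jc_{j,l}e_j$, convexity gives \eqref{eq:moments} after fusion. Thus $M\preceq P$, and the quotient error and $x_n$ have joint covariance
$\big[\begin{smallmatrix}M&P\\P&\Sigma_n\end{smallmatrix}\big]\succeq0$.
Its Schur complement gives $M\succeq P\Sigma_n^{-1}P$.

Finally, $P^{\opt}$ is given by \eqref{eq:floor} with each positive weight replaced by one. Every positive weight lies in $[\underline c,1]$, because for $t>D$ each entry of $C^t=C^DC^{t-D}$ is an average of entries of $C^D$. Comparing the two quadratic forms finishes the proof. \hfill$\blacksquare$

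\subsection{Proofs of Theorem~\ref{thm:mirror} and Corollary~\ref{cor:strict}}
Define the linear functions of the input
\begin{equation}\label{eq:chi}
\chi_{i,k}=\sum_{t<k}\sum_j[C^{k-t}]_{j,i}X_t^\T J_{j,t}x_t .
\end{equation}
They obey $\chi_{i,k+1}=\sum_jc_{j,i}(\chi_{j,k}+X_k^\T J_{j,k}x_k)$. As $\sum_j(c_{j,i}-c_{j,l})=0$, induction gives $\zeta_{i,k}=\chi_{i,k}-\chi_{l,k}$. The condition in (i) says that $\zeta_{i,k}(h)=0$ for every input $h$ with $\xi_k(h)=0$, whenever $\Pr(m_k=i)>0$.

By Lemma~\ref{lem:var} and convexity, $P=P^\star$ if and only if, for every $x$, the first variation at $u^\star$,
\[
\mathcal L(h)=\EE\Big[u^{\star\T}h+\sum_{t\le n}x^\T X_t^\T J_{m_t,t}\,x_t(h)\Big],
\]
vanishes on all plans $h$ with $x_n(h)=0$. It vanishes on the deterministic ones by the definition of $u^\star$. Suppose a random input $\Delta$ is $\mathcal G_k$-measurable, has mean zero, and has $\xi_t(\Delta)=0$ for all $t\ge k$. Conditioning on $\mathcal G_k$ and using $\EE\chi_{l,k}(\Delta)=0$ gives
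\begin{equation}\label{eq:variation}
\mathcal L(\Delta)=x^\T\EE\,\chi_{m_k,k}(\Delta)=x^\T\EE\,\zeta_{m_k,k}(\Delta).
\end{equation}

\emph{Sufficiency in (i).} Decompose a plan with $x_n(h)=0$ as
\[
h=\EE h+\sum_{k=0}^n\Delta_k,\qquad \Delta_k=\EE[h\mid\mathcal G_k]-\EE[h\mid\mathcal G_{k+1}].
\]
For $t\ge k$, the state $\xi_t(h)$ is $\mathcal G_{k+1}$-measurable, so $\xi_t(\Delta_k)=0$. The condition and \eqref{eq:variation} give $\mathcal L(\Delta_k)=0$. Also $\mathcal L(\EE h)=0$, so $\mathcal L(h)=0$.

\emph{Necessity in (i).} Let $h^0$ be deterministic with $\xi_k(h^0)=0$. Set its entries after tick $k$ to zero, which changes neither $\xi_k$ nor $\zeta_{i,k}$. If $\Pr(m_k=i)>0$, then
\[
\Delta=\Big(\frac{\mathbf 1\{m_k=i\}}{\Pr(m_k=i)}-\frac{\mathbf 1\{m_k=l\}}{\Pr(m_k=l)}\Big)h^0
\]
is a plan to which \eqref{eq:variation} applies. Hence $0=\mathcal L(\Delta)=x^\T\zeta_{i,k}(h^0)$ for all $x$.

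\emph{Part (ii).} Take $F_k=Q_k=\Sigma_0=I$. Each $C^{N-t}$ is invertible, so nodes $j_0,\dots,j_{N-1}$ can be chosen in turn to make the rows $[C^{N-t}]_{j_t,\cdot}$ linearly independent. Put $J_{j_t,t}=I$ and all other $J_{j,t}=0$. By \eqref{eq:X}, each $X_t$ is a positive multiple of $I$. By \eqref{eq:chi}, $(\chi_{i,N})_i$ is then an invertible linear image of $(x_0,\dots,x_{N-1})$. Thus $x_N$ and the $\zeta_{i,N}$ with $i\ne l$ have a nonsingular joint covariance of size $Nn_x$. If the floor is attained, (i) makes all of them linear functions of $\xi_N$. This forces $n_x+\nu\ge Nn_x$.

\emph{Corollary~\ref{cor:strict}.} The $X_t$ are now invertible, and $(x_0,\dots,x_k)$ has nonsingular covariance. So for $\nu=0$ the condition in (i) reads
\[
\sum_j[C^{k-t}]_{j,i}J_{j,t}=\sum_j[C^{k-t}]_{j,l}J_{j,t}\qquad\text{for }t<k\le n,\ \dist(i,l)\le n-k+1 .
\]
The case $k=t+1$ is the stated condition. It implies the other cases, since both sides are averages of the matrices $\sum_jc_{j,i'}J_{j,t}$ over nodes with $\dist(i',l)\le n-t$. \hfill$\blacksquare$

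\subsection{Proof of Theorem~\ref{thm:delay}}
\emph{Upper bound.} Let $u$ be a plan with $x_n(u)=x$, and put $k'=\min\{k+d+1,n+1\}$. The vector $Hx_k$ is a function of $\xi_{k'-1}$, so $Y_{j,k}=J_{j,k}^{1/2}x_k(u)$ is $\mathcal G_{k'}$-measurable. Therefore
\[
\mathcal J(u)=\EE|u|^2+\sum_{j,k}\EE\big[a_{j,k}|Y_{j,k}|^2\big],\qquad
a_{j,k}=[C^{k'-k}]_{j,m_{k'}},\qquad \EE a_{j,k}=[C^{n-k+1}]_{j,l}.
\]
Each $a=a_{j,k}$ is either constant or takes values in $[\underline a_j,\bar a_j]$. In the second case, Cauchy--Schwarz gives $|\EE Y|^2\le\EE[a|Y|^2]\,\EE[a^{-1}]$, and Kantorovich's inequality gives $\EE[a]\,\EE[a^{-1}]\le\kappa_d$. In both cases $\EE[a|Y|^2]\ge\kappa_d^{-1}\EE[a]\,|\EE Y|^2$. Hence $\mathcal J(u)\ge\kappa_d^{-1}\mathcal J(\EE u)$, and Lemma~\ref{lem:var} gives \eqref{eq:kappa}. For symmetric $C$, every entry of $C^{d+1}$ is within $\lambda^{d+1}$ of $1/N$, which gives the bound on $\kappa_d$.

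\emph{Lower bound.} Take $F_k=H=\Sigma_0=Q_0=1$, $Q_k=1/(d+1)$ for $k\ge1$, and $n=d+1$. Let the only sample have $J_{j,0}=1$. In a plan, $x_1,\dots,x_n$ are deterministic and $x_0$ is an arbitrary function of $m_n$. Put $a=[C^{d+1}]_{j,m_n}$ and $\psi(a)=(1+a)/(2+a)$. Lemma~\ref{lem:var} gives
\[
P_{l,n}=\frac1{\EE\psi(a)}+\frac d{d+1},\qquad P^\star_{l,n}=\frac1{\psi(\EE a)}+\frac d{d+1}\le3 .
\]
On $[0,1]$ we have $\psi\le2/3$ and $\psi''\le-2/27$. Thus $P_{l,n}-P^\star_{l,n}\ge\Var(a)/12$. The sum of $\Var(a)$ over the $N^2$ choices of $(j,l)$ is $\tr(C^{2d+2}-C^{2d+4})\ge(1-\lambda^2)\lambda^{2d+2}$. One of these choices gives \eqref{eq:rate}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:threshold}}
The constants $\gamma_0,\gamma_1,\dots$ below are positive and depend only on $C$ and $p$.

\emph{The models.} Let $K=1$ if $p=1$, and $K=D-1$ otherwise. Choose nodes with $\dist(s,o)=D$. For the walk of \ref{app:var}, let
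\[
\tau_0=\max\{0\le k\le n:\ m_k=o,\ k\equiv n+1\ (\mathrm{mod}\ K)\},\qquad \max\emptyset=-\infty .
\]
All entries of $C^{KD}$ are positive. So there are $\varrho\in(0,1)$ and $\gamma_0$ with $\Pr(\tau_0\le n-t)\le\gamma_0\varrho^t$ for all $l$ and $0\le t\le n$. Fix $\theta$ and $f$ with
\[
\max\{\sqrt\varrho,\ 2^{-1/(K+1)}\}<\theta<f<1 .
\]
Write $x=(x^0,\dots,x^K)$ with blocks in $\mathbb R^p$, and let $\Gamma$ inject $\mathbb R^p$ into the last block. Set
\[
Fx=(x^1,\dots,x^K,\tfrac12x^0),\qquad Hx=x^K-f^Kx^0,\qquad Q=\Gamma\Gamma^\T+rI,\qquad \Sigma_0=I .
\]
Every node measures $Hx$, with $R_s=rI$ and $R_j=I$ for $j\ne s$.

Since $F^{K+1}=I/2$, the matrix $F$ is stable and invertible, and $\|\Sigma_n\|$ is bounded uniformly in $n$ and $r$. An eigenvector of $F$ has the form $(v,\mu v,\dots,\mu^Kv)$ with $|\mu|<f$. Its image under $H$ is $(\mu^K-f^K)v\ne0$, so $(F,H)$ is observable.

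\emph{Part (i).} The observer $\check x_k=(I-\Gamma H)F\check x_{k-1}+\Gamma y_{s,k}$ has error
\[
e_k=(I-\Gamma H)(Fe_{k-1}+w_{k-1})-\Gamma v_{s,k}.
\]
The map $(I-\Gamma H)F$ sends $x$ to $(x^1,\dots,x^K,f^Kx^1)$ and has spectral radius $f$. Since $(I-\Gamma H)\Gamma=0$, the driving noise has covariance proportional to $r$. The limiting error covariance is therefore $O(r)$. The isolated Kalman filter and $P^{\opt}_{s,n}$ are no worse, and \eqref{eq:competitive} completes (i).

For (ii), fix a time-invariant extension with $\nu<p(D-1)$. We build a plan of bounded cost whose output vanishes whenever the walk is at $s$, except on an event of vanishing probability.

\emph{Step 1: a pulse that the extension forgets.} Let $(b_k)_{k\in\mathbb Z}$ be a sequence in $\mathbb R^p$ that vanishes for all sufficiently negative $k$. Drive $\xi_k=\Phi\xi_{k-1}+Bu_k$ from rest by
\begin{equation}\label{eq:input}
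u_k=B^\T UQ^{-1}\Gamma\big(b_{k+K}-\tfrac12b_{k-1}\big).
\end{equation}
Because $U^\T BB^\T U=Q$, we have $x_k=(b_k,\dots,b_{k+K})$ and $|u_k|\le|b_{k+K}-\frac12b_{k-1}|$.

Suppose $b_{-i}=q_i$ for $0\le i\le D-2$, and $b_k=0$ otherwise. Then $x_k=0$ and $u_k=0$ for $k\ge1$, while $z_1\in\mathbb R^\nu$ is linear in the $p(D-1)$ entries of the $q_i$. As $\nu<p(D-1)$, some nonzero choice gives $z_1=0$. For this choice $\xi_k=0$ for all $k\ge1$.

Put $q(\sigma)=\sum_iq_i\sigma^i$, where $\sigma$ is the forward shift. For a scalar sequence $\phi$ that vanishes for sufficiently negative indices, $b=q(\sigma)\phi$ is a superposition of shifts of this pulse. By time invariance,
\begin{equation}\label{eq:causal}
\xi_k\text{ depends only on }(\phi_t)_{t\ge k},\qquad u_k\text{ depends only on }(\phi_t)_{t\ge k-1}.
\end{equation}
If $\phi_t=0$ for $t<k_0:=D+K-1$, then $u_k=0$ and $\xi_k=0$ for $k\le0$.

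\emph{Step 2: a template with zero output.} After rescaling $q$, there is a real sequence $(\varphi_t)_{t\in\mathbb Z}$ such that $\beta=q(\sigma)\varphi$ satisfies
\begin{equation}\label{eq:template}
\beta_{t+K}=f^K\beta_t\ \ (t\le0),\qquad |(\beta_0,\dots,\beta_K)|\ge\gamma_1,\qquad
|q_i|\le\gamma_2,\qquad \sup_{t'\ge-t}|\varphi_{t'}|\le\gamma_2(1+t)^D\theta^{-t}\ \ (t\ge0).
\end{equation}

If $p\ge2$, normalize $\sum_i|q_i|^2=1$. Let $\varphi_t=f^t$ when $K$ divides $t$, and $\varphi_t=0$ otherwise. Then $\varphi_{t+K}=f^K\varphi_t$, and $\beta_{K-i}=f^Kq_i$ for $0\le i\le D-2=K-1$. This gives \eqref{eq:template}.

If $p=1$, rescale the real polynomial $q$ so that $q=q_{\rm in}q_{\rm out}$, where
\[
q_{\rm in}(\sigma)=\prod_{|\mu|<\theta}(\sigma-\mu),\qquad q_{\rm out}(\sigma)=\prod_{|\mu|\ge\theta}(1-\sigma/\mu)
\]
and $\mu$ runs over the roots of $q$. Both factors are real, and $|q_i|\le(1+1/\theta)^D$. Let $g_t=f^t\mathbf 1\{t\le D\}$ and $\varphi=q_{\rm out}(\sigma)^{-1}g$. Here each factor is inverted by $\sum_{i\ge0}\mu^{-i}\sigma^i$, a finite sum on sequences that vanish for $t>D$.

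For $t\le D$ we have $|g_t|\le\theta^{t-D}$, and each inversion multiplies such a bound by at most $D-t+1$. So $|\varphi_t|\le(D-t+1)^D\theta^{t-D}$. For $t\le2$ we have $\beta_t=q_{\rm in}(f)f^t$, and $|q_{\rm in}(f)|\ge(f-\theta)^D$. Again \eqref{eq:template} follows.

\emph{Step 3: stopping the template at the distant node.} Let $n\ge k_0$ and $\tau=\max\{\tau_0,k_0\}$. Put
\[
\phi_t=\varphi_{t-n}\mathbf 1\{t\ge\tau\},\qquad b=q(\sigma)\phi .
\]
The event $\{t\ge\tau\}$ is certain for $t\ge n$ and belongs to $\mathcal G_{t+1}$ for $0\le t<n$. By Step~1, the inputs \eqref{eq:input} therefore form a plan with $u_0=0$. It ends at $x_n=(\beta_0,\dots,\beta_K)$.

By \eqref{eq:template}, the output $Hx_k=b_{k+K}-f^Kb_k$ vanishes for $\tau\le k\le n$. Suppose now that $\tau=\tau_0$. Then $\phi_t=0$ for $t<\tau+K-1$. This is immediate for $K=1$, and otherwise holds because $\phi$ is supported on $t\equiv\tau-1\pmod K$. Since $\deg q\le D-2$, it follows that $Hx_k=0$ for $k\le\tau-D$. At the remaining ticks, $\tau-D<k<\tau$, the walk is not at $s$, because $m_\tau=o$ and $[C^{\tau-k}]_{s,o}=0$. So on $\{\tau=\tau_0\}$ the plan never pays the weight $1/r$.

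\emph{Step 4: the cost.} At most $n-\tau+D+K$ ticks contribute. By \eqref{eq:template},
\[
\sum_{k=0}^n\big(|u_k|^2+|Hx_k|^2\big)\le W(n-\tau),\qquad W(t)=\gamma_3(1+t)^{2D+1}\theta^{-2t}.
\]
Treating the events $\{\tau=\tau_0\}$ and $\{\tau_0<k_0\}$ separately gives
\[
\mathcal J(u)\le\gamma_0\sum_{t\ge0}W(t)\varrho^t+r^{-1}\gamma_0W(n)\varrho^{\,n-k_0}.
\]
Since $\varrho<\theta^2$, the first term is a finite constant $\gamma_4$ and the second tends to zero as $n\to\infty$. Lemma~\ref{lem:var} and $|x_n|\ge\gamma_1$ yield $\liminf_n\|P_{l,n}\|\ge\gamma_1^2/\gamma_4$. Finally, Theorem~\ref{thm:order} gives $\|M_{l,n}\|\ge\|P_{l,n}\|^2/\|\Sigma_n\|$. None of the constants depends on $r$ or on the extension, which proves (ii). \hfill$\blacksquare$

\end{document}
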